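# Unanimous Scenarios Can Mislead: Lower Bounds for Online Anticipatory Algorithms on Reservation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of an online anticipatory algorithm is at least the expected value of perfect information (EVPI). This paper shows that it can be polynomially large while the EVPI vanishes, even on reservation systems with $T$ i.i.d. requests for single rooms. The first result covers every algorithm that draws at most $m$ scenarios per decision, looks at most $T/\ln^2(mT)$ stages ahead, and follows its scenarios when they are unanimous. For large $T$ and $d\le T/\ln^{10}(mT)$, there is a system with $d+1$ hotels and EVPI at most $1/T$ on which all these algorithms lose $\Omega(\sqrt{dT}/\ln^2(mT))$. For $m\ge T$, this is tight up to the logarithmic factor. The second result concerns the algorithm that averages offline values. With one hotel, one fixed value distribution, and suitable capacities, the EVPI tends to zero while this algorithm loses at least $T^{(2-\ln 2)/4-o(1)}$, for any $m\ge\ln^7T$ and even with exact expectations.

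## 1 Introduction

Online anticipatory algorithms are a standard tool for stochastic programs with too many stages for dynamic programming. Before each decision, they draw scenarios, solve them as if the future were known, and aggregate the answers. [Mercier and Van Hentenryck, 2007] analyzed the algorithm `MakeDecision`, which averages the offline values. They bounded its expected global loss ($EGL$) by a global anticipatory gap plus a sampling error.

The best online policy loses exactly the $EVPI$, so the ideal improvement would replace the gap by the $EVPI$. Their paper rules this out in general, using small decision trees. Two hopes remain. The applications might behave better, since their scenarios usually agree on the best decision. Failing that, a modest lookahead might repair the algorithm.

Reservation systems with i.i.d. requests are where these hopes seem best founded. For a fixed distribution on finitely many types, the loss can be kept bounded, with one hotel [Arlotto and Gurvich, 2019] or several [Vera and Banerjee, 2021]. The latter result comes from the Bayes selector, which takes the decision most likely to be optimal offline. Re-solving the fluid relaxation can perform poorly [Bumpensanti and Wang, 2020], but averaging over scenarios, studied as RAMS by [Besbes *et al.*, 2022], attains near-optimal worst-case rates on broad classes of distributions. [Sinclair *et al.*, 2023] sharpened the general upper bound as well. The lower bounds of [Kearns *et al.*, 1999] and [Reaiche, 2016] concern, respectively, general Markov decision processes and the Sample Average Approximation method. We know of no published result that separates scenario-based algorithms polynomially from the best online policy on i.i.d. reservation systems.

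This paper gives three such separations.

1. With single rooms and at least two hotels, following unanimous scenarios can cost nearly $\sqrt{dT}$ although $EVPI\le1/T$. For polynomially many scenarios, this holds whatever the algorithm does when they disagree, and with a lookahead of up to $T/\mathrm{polylog}\,T$ stages. Since `MakeDecision` with $m\ge T$ loses $O(\sqrt{dT})$ on every such system, a negligible $EVPI$ improves the worst case by at most a polylogarithmic factor.
2. With one hotel, that is, on the multisecretary problem, `MakeDecision` can lose $T^{0.326}$ on a fixed distribution while the $EVPI$ tends to zero.
3. With group requests and two hotels, it can lose $\Omega(T)$ while the $EVPI$ of every state is bounded.

Section 2 gives the definitions. Section 3 proves the first separation and Section 4 its tightness. Sections 5 and 6 treat a single hotel and groups, and Section 7 lists open questions.

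## 2 Model and Algorithms

A *single-room system* consists of hotels with integer capacities and $T$ i.i.d. requests, one per stage. A request has a value in $[0,1]$ and a set of acceptable hotels. It is either rejected or placed at once, and irrevocably, in an acceptable hotel with a free room. The utility $f$ is the total accepted value. We count time backwards: at *time $n$*, there remain $n$ requests, including the current one.

We follow the notation of [Mercier and Van Hentenryck, 2007]. The best utility reachable from state $s$ on scenario $\xi$ after decision $x$ is $\mathcal O(s,x,\xi)$, and $\mathcal O(s,\xi)=\max_x\mathcal O(s,x,\xi)$. The $EGL$ of a policy is the expected utility of the clairvoyant minus that of the policy. The $EVPI$ is the least $EGL$ of a non-anticipative policy. `MakeDecision` draws $m$ independent scenarios and maximizes $\sum_i\mathcal O(s,x,\xi^i)$, breaking ties arbitrarily. The case $m=\infty$ stands for exact expectations.

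To cover other selection rules and lookahead, arrange the scenarios in a tree rooted at the current stage, so that scenarios sharing a node agree up to that node. Given $D\ge0$, the *head* consists of the current stage and the next $D$ stages, and the *tail* of all later ones.

**Definition 1** *A* plan of depth $D$ *assigns feasible decisions to each scenario, so that scenarios sharing a node of the head receive the same decision there. It is* dominated *if another plan of depth $D$ is strictly better on every sampled scenario. A decision is* unanimous *if every plan starting with another decision is dominated.*

**Definition 2** *An* $(m,D)$-anticipatory algorithm *is a non-anticipative policy that draws at most $m$ scenarios at each stage and takes the unanimous decision at depth $D$ whenever there is one. Given the past, each scenario has the law of the future requests. The scenarios may depend on each other.*

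In the absence of unanimity the algorithm is unrestricted, and it may know the distribution.

For $D=0$, a decision is unanimous exactly when it is the unique offline optimum of every scenario. The definition therefore includes `MakeDecision`, voting rules such as the sampled Bayes selector, and *Regret* [Bent and Van Hentenryck, 2004], whose estimates never exceed $\mathcal O$ and have the same maximum. For $D>0$, it includes solving a tree of predetermined shape exactly over the head, with offline values for the tail.

## 3 The Cost of Following Unanimous Scenarios

The instance has one flexible hotel, whose rooms insure an online policy against late fluctuations of the demand. The clairvoyant needs no insurance, so all scenarios recommend selling these rooms for a tiny premium. By the time the scenarios reveal the risk, too few are left.

### 3.1 The Instance

Let $L=\ln(mT)$ and assume $1\le d\le T/L^{10}$ and $D\le T/L^2$. Asymptotic notation refers to $T\to\infty$ and is uniform in $m,d,D$. Put
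$$h=\frac1{4d},\quad N=hT,\quad R=\frac{\sqrt N}{L^2},\quad p=\frac hR,$$
$$B=\lceil12RL\rceil,\quad C=4dB,\quad g=\frac CT,\quad \delta=T^{-3}.$$
Hotel 0 has $C$ rooms, and each hotel $i\in\{1,\dots,d\}$ has $\lceil(h+p)T\rceil$ rooms. Their numbers of free rooms are denoted by $c$ and $a_i$. The request types are as follows.

| type | value | hotels | probability |
|---|---|---|---|
| $H_i$ | $1$ | $i,0$ | $h$ |
| $M_i^+$ | $1/2+\delta$ | $i,0$ | $p$ |
| $M_i^-$ | $1/2$ | $i,0$ | $p$ |
| $G$ | $1/2+3\delta$ | $0$ | $g$ |
| $F$ | $1/2+2\delta$ | $0$ | the rest, $3/4-o(1)$ |

We write $M_i$ for either $M_i^+$ or $M_i^-$. The analysis also uses
$$n_0=\lceil T/L^{5/4}\rceil,\qquad w=5\sqrt{NL},\qquad w_0=5\sqrt{CL}.$$
Since $R\ge L^3/2$ and $pT=\sqrt N L^2$, we have, for large $T$,
$$B,\ pD\le w=o(pn_0),\qquad C,\ D=o(n_0),\qquad gn_0+w_0=o(dR).\tag{1}$$

A sequence of at most $T$ requests is *regular* if, in every interval,

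- the count of each type $H_i,M_i^+,M_i^-$ is within $w$ of its mean;
- the count of $G$ is within $w_0$ of its mean;
- there are at least $C$ requests $F$, provided the interval has length at least $n_0/2$.

Let $\nu\ge25L$. By Bernstein's inequality, a binomial variable with mean at most $\nu$ deviates from its mean by $5\sqrt{\nu L}$ or more with probability at most $2e^{-8L}$. The third condition fails on a given interval with probability $e^{-\Omega(n_0)}$. A sequence is thus irregular with probability at most $(mT)^{-4}$. Hence, with probability at least $1-2T^{-3}$, the actual requests and all scenarios of all stages are regular.

The *waste* $W$ of a policy is the number of rooms left empty plus the number of rejected requests of types $H_i$. Then
$$0\le f-\tfrac12\big(\#\text{rooms}+\#\text{requests of types }H_i-W\big)\le3\delta T.\tag{2}$$

### 3.2 The Value of Perfect Information

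**Lemma 1 (Negligible EVPI)** *For large $T$, $EVPI\le1/T$, and every policy satisfies $EGL\ge\mathbb E[W]/2-1/T$.*

**Proof.** By (2) and $W\le2T$, it suffices to give an online policy with $W=0$ with probability $1-O(T^{-3})$.

As long as $n>c$, the policy places $H_i$ in hotel $i$ if possible, and in hotel 0 otherwise. It places $M_i$ in hotel $i$ if $a_i>0$ and
$$a_i>(h+p)n-2B,\tag{3}$$
and it rejects everything else. Once $n=c$, it places all remaining requests in hotel 0.

In an interval of length $\ell$, the Chernoff bound with parameter $1/R$ shows that each of
$$\#H_i\le(h+p)\ell+B/2,\qquad \#H_i+\#M_i\ge(h+p)\ell-B/2\tag{4}$$
fails with probability at most $e^{-B/(2R)}\le T^{-6}$. Assume that (4) holds for all $i$ and all intervals, and that the requests are regular.

*Hotel $i$ is full at time $C$.* Suppose not. If (3) held at all times $n>C$, the hotel would have received at least $(h+2p)(T-C)-3w$ requests, which exceeds its capacity by (1). Otherwise let $n>C$ be the smallest time at which (3) fails. All requests $H_i$ and $M_i$ of times $n-1,\dots,C+1$ go to hotel $i$. By (4), at time $C$,
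$$a_i\le(h+p)(C+1)-3B/2<0,$$
because $hC=B$ and $p=o(h)$. This is a contradiction.

*Hotel 0 absorbs the overflow.* If the last $M_i$ placed in hotel $i$ arrives at time $n$, it leaves at least $(h+p)n-2B-1$ free rooms. If there is no such request, this bound holds initially with $n=T$. By (4), at most $5B/2+1\le3B$ requests $H_i$ overflow. Thus $c\ge dB$ during the first phase, and no $H_i$ is rejected.

In that phase, $n-c$ decreases by at most one per stage, so it reaches zero, at a time $n\le C$. The second phase then serves every remaining request and fills hotel 0. $\square$

### 3.3 Unanimous Decisions

We now identify two decisions that no $(m,D)$-anticipatory algorithm can avoid.

**Lemma 2 (Forced Decisions)** *Consider a time $n\ge n_0$ at which all scenarios are regular and*
$$a_j\ge(h+p)n-6w\quad\text{for all }j\ge1.\tag{5}$$
*(a) If the request is $M_i^-$ and $a_i\le(h+p)n-3w$, rejecting it is unanimous.*

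*(b) If the request is $G$ and $c\ge gn+w_0+1$, accepting it is unanimous.*

**Proof.** In a given scenario, let $\sigma_j=a_j-\#H_j$. By (5), $\sigma_j\ge pn-7w$. The head contains at most $2(pD+w)+1$ requests $M_j$, which is less than $\sigma_j$ by (1). So hotel $j$ can hold all $H_j$ together with all $M_j$ of the head. Moreover, the tail contains at least $C$ requests $F$.

Given a plan $P$, define $P'$ on each scenario as follows.

- Hotel $j\ge1$ receives all $H_j$, the $M_j$ of the head accepted by $P$, and as many as fit of the $M_j$ of the tail accepted by $P$.
- Hotel 0 receives the $G$ accepted by $P$ and is filled up with $F$ from the tail.

In the head, each decision of $P'$ depends only on the request and on the decision of $P$ at that node. Hence $P'$ is a plan.

Suppose that $P$ rejects $k_j$ requests $H_j$ and places $e_j$ requests $H_j$ or $M_j$ in hotel 0. Then $P'$ gains these $k_j$ requests and drops at most $k_j+e_j$ requests $M_j$. It also serves at least $\sum_je_j$ more requests $F$ than $P$ does. Since $H_j$ and $F$ are worth more than $M_j$, the plan $P'$ is at least as good as $P$ on every scenario.

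(a) Let $P$ accept the current request. In $P'$, hotel $i$ holds at most $\sigma_i$ requests $M_i$, at least one of which is an $M_i^-$. By regularity,
$$\sigma_i\le pn+h-2w\le p(n-1)-w\le\#M_i^+.$$
Replace these requests by the first $\sigma_i$ requests $M_i^+$. In the head, this amounts to accepting every $M_i^+$ and no $M_i^-$, so the result is a plan. It gains at least $\delta$ on every scenario.

(b) Let $P$ reject the current request. Each scenario has at most $gn+w_0+1\le c$ requests $G$, including the current one. Modify $P'$ to accept them all, in place of requests $F$. This is a plan, and it gains at least $\delta$ on every scenario. $\square$

The first forced decision keeps (5) true, and the second then uses up the flexible rooms.

**Lemma 3 (Depletion)** *Under an $(m,D)$-anticipatory algorithm, $\mathbb E[c]=o(dR)$ at time $n_0$.*

**Proof.** The irregular case contributes at most $2CT^{-3}$, so assume that the requests and all scenarios are regular.

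We prove (5) by induction for $n=T,\dots,n_0$. Fix $i$ and let $n'\ge n$ be the smallest time at which $a_i>(h+p)n'-3w$. It exists, since time $T$ qualifies. If $n'=n$, we are done. Otherwise, by Lemma 2(a), no $M_i^-$ is accepted at times $n'-1,\dots,n+1$. At time $n$, therefore,
$$a_i\ge(h+p)n'-3w-1-(h+p)(n'-1-n)-2w\ge(h+p)n-6w.$$

Now let $n'\ge n_0$ be the smallest time at which $c<gn'+w_0+1$. Again, time $T$ qualifies. By Lemma 2(b), every $G$ of times $n'-1,\dots,n_0+1$ is accepted. Hence $c\le gn_0+2w_0+2$ at time $n_0$, and (1) concludes. $\square$

### 3.4 Performance of the Algorithms

Without flexible rooms, each hotel must absorb the fluctuations of $H_i$ using only the rare types $M_i$. The cost of a rare intermediate type is a known phenomenon [Kleinberg, 2005; Arlotto and Gurvich, 2019], and the last step adapts that idea.

**Theorem 1** *There is a constant $T_0$ such that the following holds for $T\ge T_0$, $m\ge1$, and $1\le d\le T/\ln^{10}(mT)$. Some single-room system with $d+1$ hotels and $3d+2$ types has $EVPI\le1/T$, while every $(m,D)$-anticipatory algorithm with $D\le T/\ln^2(mT)$ satisfies*
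$$EGL\ \ge\ \frac{\sqrt{dT}}{600\,\ln^2(mT)}.$$

**Proof.** Let $n_1=\lceil R^2/(256h)\rceil\le n_0$ and $\nu=hn_1=(1+o(1))R^2/256$. Let $a_i$ and $c$ be the free rooms at time $n_1$. Let $X_i$ and $Y_i$ count the $H_i$ and the $M_i$ among the last $n_1$ requests.

At least $\sum_i(X_i-a_i)^+-c$ requests of types $H_i$ are rejected, and at least $\sum_i(a_i-X_i-Y_i)^+$ rooms stay empty. Therefore
$$W\ge\sum_{i=1}^d\big(|X_i-a_i|-Y_i\big)-c.$$
The binomial variable $X_i$ is independent of $a_i$, and its variance is at least $3\nu/4\to\infty$. By the Berry–Esseen theorem,
$$\mathbb P\big(|X_i-a_i|\le\sqrt\nu/2\big)\le\sqrt{2/(3\pi)}+o(1)<1/2.$$
Thus $\mathbb E|X_i-a_i|\ge\sqrt\nu/4\ge R/64$, whereas $\mathbb E[Y_i]=2\nu/R=(1+o(1))R/128$. Lemma 3 gives $\mathbb E[W]\ge(1-o(1))dR/128$. Conclude with Lemma 1 and $dR=\sqrt{dT}/(2L^2)$. $\square$

For $d=1$, the instance has five types and fits the multiknapsack model of [Van Hentenryck *et al.*, 2006], once interchangeable bins are identified. Rooms of hotels 1 and 0 become bins of sizes 2 and 3. The types $F$ and $G$ have weight 3, and the others have weight 2. For the largest $d$ and polynomial $m$, the loss is $\Omega(T/\ln^7T)$.

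The bound also applies to solving the entire multistage problem on $m$ *independent* scenarios, which is the aim of Amsaa [Mercier and Van Hentenryck, 2008]. Indeed, take $D=\lfloor T/L^2\rfloor$. Except with probability $Tm^2(3/4)^D\le T^{-3}$, no two scenarios ever share a node of the tail, so the policies of the sampled problem are exactly the plans of depth $D$.

## 4 Tightness of the Lower Bound

This section shows that the rate $\sqrt{dT}$ cannot be increased. The proof relies on uniform convergence over dual prices, a familiar tool in online allocation [Devanur and Hayes, 2009].

**Theorem 2** *On every single-room system with $d$ hotels, `MakeDecision` with $m\ge T$ has $EGL=O(\sqrt{dT})$.*

**Proof.** By Lemma 1 of [Mercier and Van Hentenryck, 2007], the $EGL$ is the sum over the stages of $\mathbb E[\mathcal O(s,\xi)-\mathcal O(s,x,\xi)]$, where $x$ is the decision taken. Given $s$, each term splits into the anticipatory gap
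$$\Delta_g=\mathbb E[\mathcal O(s,\xi)\mid s]-\max_y\mathbb E[\mathcal O(s,y,\xi)\mid s]$$
and a choice error due to sampling.

Fix the vector $b$ of free rooms and discard the full hotels. Let $V(b,\xi)$ be the offline value of the $\ell$ requests $r_1,\dots,r_\ell$ that follow the current one. If $\ell=0$ there is no loss, so let $\ell\ge1$. Define
$$\pi_j(\xi)=V(b,\xi)-V(b-e_j,\xi)\in[0,1],\qquad\bar\pi=\mathbb E[\pi(\xi)].$$
For a request $r$ of value $v$, let $\varphi(r,\pi)$ be the maximum of $0$ and of $v-\pi_j$ over its acceptable hotels $j$. Let $\Phi(\pi)=\mathbb E_r[\varphi(r,\pi)]$ and $\widehat\Phi(\pi)=\frac1\ell\sum_i\varphi(r_i,\pi)$. Averaging over the current request gives
$$\mathbb E[\Delta_g]=\mathbb E[\Phi(\pi(\xi))]-\Phi(\bar\pi).$$

In an assignment problem, the marginal values of the items form an optimal dual solution [Leonard, 1983]. That is, $\pi(\xi)$ minimizes $\ell\widehat\Phi(\pi)+b\cdot\pi$ over $\pi\ge0$. Comparing with $\bar\pi$ and taking expectations yields $\mathbb E[\widehat\Phi(\pi(\xi))]\le\Phi(\bar\pi)$. Hence
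$$\mathbb E[\Delta_g]\le\mathbb E\Big[\sup_{\pi\in[0,1]^d}\big(\Phi(\pi)-\widehat\Phi(\pi)\big)\Big]=O\big(\sqrt{d/\ell}\big).$$
The last step is Dudley's entropy bound. Since $\varphi(r,\cdot)$ is 1-Lipschitz for the sup norm, the class has $\varepsilon$-covers of size $\lceil1/\varepsilon\rceil^d$.

The algorithm replaces $\bar\pi$ by an average $\hat\pi$ of $m$ samples. Its expected choice error is at most $2\,\mathbb E\|\hat\pi-\bar\pi\|_\infty\le\sqrt{2\ln(2d)/m}$. Summing over the stages completes the proof. $\square$

## 5 A Single Hotel

Theorem 1 needs two hotels and a distribution that depends on $T$. For `MakeDecision`, a polynomial separation needs neither. The mechanism is different: when values fall steeply, the average offline price is too high, and rooms are sold too slowly. The notation of this section is independent of Section 3.

### 5.1 The Instance

For $j\ge j_0$, with $j_0$ a large constant, let
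$$q_j=\frac12+\frac1j,\qquad\beta_j=\sqrt j,\qquad\rho_j=\sqrt j\;2^{(\sqrt j-j)/2}.$$
A request has a *rank* $u$, uniform in $[0,1]$, and the value
$$v(u)=1-\sum_{j\ge j_0}j^{-5}\min\Big\{1,\Big(\frac{(u-q_j)^+}{\rho_j}\Big)^{\beta_j}\Big\}\in[1/2,1].$$
For $2^j\le T<2^{j+1}$, the hotel has $k_T=\lfloor q_jT\rfloor$ rooms.

We drop the index $j$ and put $\lambda=v(q)$, $\gamma=1/(4j^2)$, and $\psi(u)=(\lambda-v(u))^+$. For large $j$, the function $v$ is constant on $[q-2\gamma,q]$ and on $[q+\rho,q+2\gamma]$, and $v\le\lambda+j^{-4}$. Since $(2\gamma/\rho)^\beta\ge j^5$, we have for all $u$
$$\psi(u)\le j^{-5}\big((u-q)^+/\rho\big)^\beta.\tag{6}$$
Equality holds for $u\le q+\rho$, and $\psi(u)\ge j^{-5}$ for larger $u$.

The utility of any policy is $\lambda k_T+\sum_t(v(u_t)-\lambda)^+-S$, where the *shortfall* is
$$S=\lambda\cdot\#\text{empty rooms}+\sum_{\text{accepted}}\psi(u_t)+\sum_{\text{rejected}}(v(u_t)-\lambda)^+\ \ge0.$$

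**Lemma 4 (Vanishing EVPI)** *Some online policy has $\mathbb E[S]=O(1/j)$. Hence $EVPI=O(1/\ln T)$, and every policy satisfies $EGL\ge\mathbb E[S]-o(1)$.*

**Proof.** Let $u_0=\sqrt{(\ln T)/T}$ and $K=(\ln T)/\gamma=O(j^3)$. With $k>0$ free rooms at time $n$, accept if $u\le q-2\gamma$. Accept also if $u\le q+u_0$ and
$$k>(q-\gamma)n-K.\tag{7}$$
By Hoeffding's inequality, the following hold with probability $1-O(T^{-2})$.

- At least $qT$ ranks are at most $q+u_0$.
- For all $\ell$, at least $(q-\gamma)\ell-K+1$ of the last $\ell$ ranks are at most $q$.
- For all $\ell$, at most $(q-\gamma)\ell+K$ of the last $\ell$ ranks are at most $q-2\gamma$.

The hotel then fills up. This follows from the first property if (7) always holds, and otherwise from the second, applied after the last failure of (7).

Just after the last acceptance of a rank above $q-2\gamma$, or initially if there is none, $k\ge(q-\gamma)\ell-K-1$ with $\ell$ requests to come. By the third property, at most $2K+1$ requests of value above $\lambda$ are rejected. Since $(u_0/\rho)^\beta\le2^{-j/2}$, we obtain
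$$\mathbb E[S]\le(2K+1)j^{-4}+Tu_0\,j^{-5}2^{-j/2}+O(1/T)=O(1/j).\qquad\square$$

### 5.2 The Acceptance Rate

Let $k_n$ be the number of free rooms of `MakeDecision` at time $n$, and let $x_n=k_n-qn$. Define
$$\omega=\sqrt{\frac{\ln2}2},\qquad a=\frac1{8\omega},\qquad z=\omega-\frac1{4\omega},\qquad n_1=\lceil\beta/\rho^2\rceil.$$
Thus $a\approx0.212$, $z\approx0.164$, and
$$a+\frac z2=\frac\omega2,\qquad n_1=T^{1-o(1)},\qquad\beta\ln\frac T{n_1}=(1+o(1))\ln T.\tag{8}$$

**Lemma 5 (Slow Sales)** *Fix $\varepsilon>0$, and let $T$ be large and $\ln^7T\le m\le\infty$. If $n\ge n_1$ and $x_n\le-z\sqrt{\beta n}$, then, given the past, `MakeDecision` accepts the request of time $n$ with probability at most $q+(a+\varepsilon)\sqrt{\beta/n}$.*

**Proof.** We may assume $k_n\ge1$. Let $U$ be the $k_n$-th smallest of the $n-1$ ranks of a scenario, and let $Y=(U-q)^+\sqrt{(n-1)/\beta}$. The event $U>u$ means that at most $k_n-1$ ranks are below $u$. By Hoeffding's inequality,
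$$\mathbb P(Y>y)\le e^{-2\beta(y+z)^2}\qquad(y\ge0).$$
The function $ye^{-2(y+z)^2}$ is maximal at $y=1/(4\omega)$, where it equals $a$. Therefore
$$\mathbb E[Y^\beta]\le\int_0^\infty\beta y^{\beta-1}e^{-2\beta(y+z)^2}dy\le\beta a^{\beta-1}\int_0^\infty e^{-2y^2}dy\le\beta a^{\beta-1}.$$
Since $\beta\to\infty$, the $L^\beta$ norm $\mu$ of $(U-q)^+$ satisfies $\mu\le(a+o(1))\sqrt{\beta/n}\le\rho/2$.

The algorithm accepts a rank $u$ only if $v(u)\ge\frac1m\sum_iv(U^i)$. This implies $\psi(u)\le\bar\psi$, where $\bar\psi=\frac1m\sum_i\psi(U^i)$. If $\bar\psi<j^{-5}$, it follows that $u\le q+\rho(j^5\bar\psi)^{1/\beta}$. By Jensen's inequality and (6), the acceptance probability is at most
$$q+\mu+\mathbb P(\bar\psi\ge j^{-5}).$$
Finally, $\mathbb E[\bar\psi]\le j^{-5}2^{-\beta}$ by (6). The Chernoff bound shows that the last probability is at most $2^{-mj^{-5}}\le1/T=o(\sqrt{\beta/n})$. It is zero for $m=\infty$. $\square$

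### 5.3 Performance of the Algorithm

A random walk stays above a square-root boundary with polynomially small probability, as in [Breiman, 1967]. We estimate the exponent by a change of measure.

**Theorem 3** *For the distribution and capacities of Section 5.1, $EVPI=O(1/\ln T)$, whereas `MakeDecision` with $\ln^7T\le m\le\infty$ satisfies*
$$EGL\ \ge\ T^{(2-\ln2)/4-o(1)}.$$

**Proof.** Fix $0<\varepsilon\le1/10$. By Lemma 5, we can construct, stage by stage, independent Bernoulli variables $B_n$, for $n_1<n\le T$, with means $q+(a+\varepsilon)\sqrt{\beta/n}$ and the following property. Whenever $x_n\le-z\sqrt{\beta n}$, the request of time $n$ is accepted only if $B_n=1$. These variables are independent of the last $n_1$ requests.

Let $E$ be the event that
$$\sum_{n_1<\ell\le n}(q-B_\ell)\ \ge\ z\sqrt{\beta n}-\tfrac12\sqrt{\beta n_1}\qquad\text{for all }n\in[n_1,T].$$
Let $n\ge n_1$ be the smallest time with $x_n>-z\sqrt{\beta n}$. It exists because $x_T>-1$. On $E$,
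$$x_{n_1}\ge x_n-1+\sum_{n_1<\ell\le n}(q-B_\ell)\ge-\sqrt{\beta n_1}.\tag{9}$$

Let $\mathbb Q$ make the $B_\ell$ independent with means $q-(z/2+\varepsilon)\sqrt{\beta/\ell}$. Under $\mathbb Q$, the sum defining $E$ has mean at least $(z+2\varepsilon)\sqrt{\beta n}-\frac12\sqrt{\beta n_1}$. Hoeffding's maximal inequality, applied to each dyadic range of $n$, gives
$$\mathbb Q(E)\ge1-(j+1)e^{-4\varepsilon^2\beta}=1-o(1).$$
All the means are $1/2+o(1)$ under both measures. By (8), the relative entropy thus satisfies
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le(2+o(1))\Big(\frac\omega2+2\varepsilon\Big)^2\sum_{n_1<\ell\le T}\frac\beta\ell\le\Big(\frac{\ln2}4+O(\varepsilon)+o(1)\Big)\ln T.$$
The inequality $\mathbb Q(E)\ln(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2$ now gives
$$\mathbb P(E)\ge T^{-(\ln2)/4-O(\varepsilon)-o(1)}.$$

Let $Z$ count the ranks at most $q+\rho$ among the last $n_1$ requests. Changing their probability from $q+\rho$ to $q-3\sqrt{\beta/n_1}$ costs relative entropy $O(\beta)$. After this change, $Z\le qn_1-2\sqrt{\beta n_1}$ with probability $1-o(1)$, by Chebyshev's inequality. So this event has true probability at least $e^{-O(\beta)}=T^{-o(1)}$, and it is independent of $E$.

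When both events occur, (9) gives $k_{n_1}-Z\ge\sqrt{\beta n_1}$. That many rooms stay empty or go to ranks above $q+\rho$, so
$$S\ge j^{-5}\sqrt{\beta n_1}=T^{1/2-o(1)}.$$
Apply Lemma 4 and let $\varepsilon\to0$. $\square$

This is consistent with [Besbes *et al.*, 2022], whose near-optimality is measured against the worst distribution in a class and the worst capacity. Theorem 3 shows that such a guarantee cannot hold instance by instance, even up to polylogarithmic factors and additive terms.

## 6 Groups Versus Single Rooms

Let $\eta$ be the largest $EVPI$ of any state. [Mercier and Van Hentenryck, 2007] prove that $\Delta_g\le\eta$, so that $EGL\le T\eta$ for $m=\infty$. They also give a tree with $EGL=3\eta/2$. The next example shows that the order $T\eta$ is attained by an i.i.d. multiknapsack system, and hence that Theorem 2 does not extend to groups. The underlying effect is known in game search as strategy fusion [Frank and Basin, 1998].

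**Theorem 4** *For each large $T$, there is a multiknapsack system with two bins, three i.i.d. types, and values at most 20, such that $\eta\le40$ and `MakeDecision` has $EGL\ge(1/(2e)-o(1))T$ for $m\ge\ln^2T$.*

**Proof.** Bins 1 and 2 have sizes $3T$ and $2T$. Groups of types $A$ and $B$ have weights $3T$ and $2T$ respectively, value 20, and probability $1/T$ each. All other requests are individuals, of weight and value 1.

From any state, accepting only individuals, whenever they fit, serves as many of them as possible. The clairvoyant adds at most two groups, so $\eta\le40$.

Suppose that an individual arrives in the first half of the horizon, with both bins empty. Compare each way of accepting it with rejecting it.

- Using bin 1 gains 1, but loses a group on scenarios with an $A$ and no $B$.
- Using bin 2 gains 1, but loses a group on scenarios with at least two $B$.

If $\tau T$ requests follow, with $\tau\in[1/2,1]$, these events have probabilities $e^{-\tau}(1-e^{-\tau})+o(1)$ and $1-(1+\tau)e^{-\tau}+o(1)$. Both exceed $0.08$. By Hoeffding's inequality, with probability $1-o(1)$, both sample frequencies exceed $1/20$ at all these stages, and the individual is rejected.

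With probability $1/e-o(1)$, the first half contains only individuals. The algorithm then rejects them all and loses at least $\lfloor T/2\rfloor-40$. $\square$

## 7 Conclusion and Research Perspectives

This paper asked whether the anticipatory gap can be replaced by the $EVPI$ on i.i.d. reservation systems, and showed that it cannot. For averaging, the replacement already fails with one hotel and a fixed distribution. With two hotels, it fails for every rule that follows unanimous scenarios, given polynomially many scenarios and a lookahead of at most $T/\ln^2(mT)$ stages. The harmful decisions of Theorem 1 are all unanimous, so agreement among the scenarios does not certify that a decision is good.

Two questions remain. First, we have not shown that the exponent of Theorem 3 is optimal: for one hotel, bounded $EVPI$, and $m\ge T$, the worst-case exponent lies between $(2-\ln2)/4$ and $1/2$. Second, Theorem 1 does not cover algorithms that bias their scenarios toward rare events, or that overrule a unanimous decision when its margin is tiny. It would be interesting to know whether either device gives a loss close to the $EVPI$ on all single-room systems.

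## References

[Arlotto and Gurvich, 2019] A. Arlotto and I. Gurvich. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*, 9(3), 2019.

[Bent and Van Hentenryck, 2004] R. Bent and P. Van Hentenryck. Regrets only! Online stochastic optimization under time constraints. In *AAAI'04*, 2004.

[Besbes *et al.*, 2022] O. Besbes, Y. Kanoria, and A. Kumar. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

[Breiman, 1967] L. Breiman. First exit times from a square root boundary. In *Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1967.

[Bumpensanti and Wang, 2020] P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 66(7), 2020.

[Devanur and Hayes, 2009] N. Devanur and T. Hayes. The adwords problem: Online keyword matching with budgeted bidders under random permutations. In *EC'09*, 2009.

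[Frank and Basin, 1998] I. Frank and D. Basin. Search in games with incomplete information: A case study using Bridge card play. *Artificial Intelligence*, 100, 1998.

[Kearns *et al.*, 1999] M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. In *IJCAI'99*, 1999.

[Kleinberg, 2005] R. Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. In *SODA'05*, 2005.

[Leonard, 1983] H. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy*, 91(3), 1983.

[Mercier and Van Hentenryck, 2007] L. Mercier and P. Van Hentenryck. Performance analysis of online anticipatory algorithms for large multistage stochastic integer programs. In *IJCAI'07*, 2007.

[Mercier and Van Hentenryck, 2008] L. Mercier and P. Van Hentenryck. Amsaa: A multistep anticipatory algorithm for online stochastic combinatorial optimization. In *CPAIOR'08*, 2008.

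[Reaiche, 2016] M. Reaiche. A note on sample complexity of multistage stochastic programs. *Operations Research Letters*, 44(4), 2016.

[Sinclair *et al.*, 2023] S. Sinclair, F. Frujeri, C.-A. Cheng, L. Marshall, H. Barbalho, J. Li, J. Neville, I. Menache, and A. Swaminathan. Hindsight learning for MDPs with exogenous inputs. In *ICML'23*, 2023.

[Van Hentenryck *et al.*, 2006] P. Van Hentenryck, R. Bent, and Y. Vergados. Online stochastic reservation systems. In *CPAIOR'06*, 2006.

[Vera and Banerjee, 2021] A. Vera and S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*, 67(3), 2021.
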